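\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{exam}{Example}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\uAv}{\operatorname{\overline{Av}}}
\newcommand{\lAv}{\operatorname{\underline{Av}}}
\newcommand{\one}{\mathbf{1}}

\title{Semiparametric Efficiency under Arbitrary Constraints,\\ Almost Everywhere and in Logarithmic Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that an efficient estimator is available for the Euclidean parameter $\theta$ of a regular (semi)parametric model, and that $\theta=f(\nu)$ holds for a known Borel function $f$ about which nothing else is assumed. We determine a matrix valued information bound for this submodel and construct, from the given estimator, an explicit estimator that attains it for all linear functions of $\theta$ simultaneously. Efficiency refers to truncated mean squared error, averaged logarithmically over the sample size. It holds at almost every $\nu$, among all estimators that are regular with respect to the nuisance parameter.

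For smooth $f$ of full rank the bound is the known one, determined by the Jacobian. For H\"older continuous $f$ whose image measure has the largest possible dimension, and whose critical exponent is not tied, we prove a chain rule without a Jacobian: the bound is an explicit convex combination of the bounds for two nested linear constraints. For instance, knowing that $\theta$ lies on the graph of a given Brownian path exactly halves the bound for the abscissa.
\end{abstract}

\section{Introduction}\label{I}

We observe i.i.d.\ random elements $X_1,\dots,X_n$ with a distribution from the (semi)parametric model
\begin{equation}\label{model}
{\cal P}=\{P_{\theta,G}\,:\,\theta\in\Theta,\ G\in{\cal G}\},
\end{equation}
where $\Theta\subset\R^k$ is open and $G$ is a nuisance parameter. We have at hand an efficient estimator $\hat\theta_n$ of $\theta$ and a consistent estimator $\hat I_n$ of the efficient information matrix $I=I(\theta,G)$. Suppose we learn that
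\begin{equation}\label{constraint}
\theta=f(\nu),\qquad \nu\in N,
\end{equation}
for a known function $f$ on an open set $N\subset\R^d$. How much is this knowledge worth, and how should it be used?

Klaassen and Susyanto (2015) answered both questions for continuously differentiable $f$ with a Jacobian $\dot f$ of rank $d$ and a smooth inverse. Their chain rule for score functions gives the information bound $\Lambda(\dot f(\nu),I)$ for $\theta$, where
\begin{equation}\label{linear}
\Lambda(L,V)=L(L^TVL)^{-1}L^T,
\end{equation}
and a one-step estimator based on $\hat\theta_n$ and $\hat I_n$ attains this bound. They also showed that $\hat I_n$ can be built from $\hat\theta_n$, so that nothing but the given estimator is needed.

Here $f:N\to\Theta$ will be an arbitrary Borel function. It need not be differentiable, continuous or injective. The constrained model may then contain no smooth path along which $\theta$ varies, in which case there is no score function for $\nu$ and (\ref{linear}) has no meaning. We show that an information bound and an efficient estimator exist nevertheless.

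Fix a positive continuous probability density on $N$ and let $\mu$ be the image of the corresponding distribution under $f$. Then ``for $\mu$-almost all $\theta$'' means ``for Lebesgue almost all $\nu$''. With $|x|_V^2=x^TVx$ we define
\begin{equation}\label{delta}
\delta(y;V,\mu)=\frac{\int u\exp\{-\frac12|y-u|_V^2\}\,d\mu(u)}{\int\exp\{-\frac12|y-u|_V^2\}\,d\mu(u)},
\qquad
\tilde\theta_n=\delta(\hat\theta_n;n\hat I_n,\mu).
\end{equation}
With $Z$ standard normal in $\R^k$, $t>0$ and $Y_t=\theta+(tV)^{-1/2}Z$, we define
\begin{equation}\label{Sigma}
\Sigma_t(\theta;V,\mu)=t\,E\big(\delta(Y_t;tV,\mu)-\theta\big)\big(\delta(Y_t;tV,\mu)-\theta\big)^T .
\end{equation}
The variable $t$ plays the role of the sample size, and we write $n=\lfloor t\rfloor$ throughout. A rough set looks different at different resolutions, so (\ref{Sigma}) need not converge as $t\to\infty$. We therefore use logarithmic means
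\begin{equation}\label{Av}
\Av_b h=\frac1{\log b}\int_1^b h(t)\,\frac{dt}t,\qquad
\uAv h=\limsup_{b\to\infty}\Av_bh,\qquad \lAv h=\liminf_{b\to\infty}\Av_bh .
\end{equation}
Both limits equal the ordinary limit of $h$ whenever it exists.

Our first main result, Theorem \ref{main}, says that $\Sigma_t(\theta;I,\mu)$ is the information bound and that $\tilde\theta_n$ attains it. Under the usual regularity conditions on $\cal P$, and at almost every $\nu$, no estimator of a linear function $a^T\theta$ that is regular with respect to $G$ has a smaller truncated mean squared error than $a^T\tilde\theta_n$, in logarithmic mean. Although (\ref{delta}) has the form of a posterior mean, this comparison is made at fixed parameter values. For smooth $f$ of full rank we recover (\ref{linear}) at almost every $\nu$, without averaging.

Our second main result, Theorem \ref{chain}, takes the place of the chain rule. Let $N$ be bounded and let the components of $f$ have H\"older exponents $\alpha_1\le\dots\le\alpha_k$. Suppose $\alpha_1+\dots+\alpha_m+\gamma\alpha_{m+1}=d$ with $1\le m<k$ and $0<\gamma\le1$, and suppose no other exponent equals $\alpha_{m+1}$. If $\mu$ has dimension $m+\gamma$, the largest value these exponents allow, then at almost every $\nu$ the logarithmic mean of the bound converges to
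\begin{equation}\label{formula}
(1-\gamma)\,\Lambda(L_m,I)+\gamma\,\Lambda(L_{m+1},I),
\end{equation}
where $L_m$ consists of the first $m$ columns of the identity matrix.

Section \ref{NM} studies (\ref{delta}) and (\ref{Sigma}) in the normal model. The lower bound is proved in Section \ref{IB} and its attainment in Section \ref{EE}. Section \ref{CR} evaluates the bound, and Section \ref{E} contains examples. The proof of one lemma is deferred to Appendix \ref{AP}.

Earlier bounds for constrained parameters rest on tangent vectors. This applies to the Cram\'er--Rao bounds of Gorman and Hero (1990) and Stoica and Ng (1998), and to the theory for smooth equality constraints in Klaassen and Susyanto (2016). The Cram\'er--Rao bound of Do and Lozano (2026) covers arbitrary sets, but it concerns estimators with a given bias and depends on the set only through the span of its tangent cone.

Optimality of Bayes estimators at almost every point goes back to Le Cam (1953), for smooth priors. Optimality of mixtures in a cumulative sense is familiar from universal coding; see Rissanen (1984), Merhav and Feder (1995), and Barron and Hengartner (1998). These papers concern Kullback--Leibler loss, which corresponds to the single number $\tr(I\Sigma_t)$ and not to the matrix. For a scalar signal in normal noise, Wu and Verd\'u (2011) related the Bayes risk under singular priors to information dimension. Like them we use the relation between information and squared error of Duncan (1970) and Guo, Shamai and Verd\'u (2005). We also rely on its version for mismatched priors, due to Verd\'u (2010).

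\section{The Normal Model under a Constraint}\label{NM}

In this section $\mu$ is any Borel probability measure on $\R^k$. Matrices called $V$ are symmetric and positive definite, and matrix inequalities refer to the Loewner order. For $\lambda\ge1$ we put ${\cal V}_\lambda=\{V:\lambda^{-1}\Id\le V\le\lambda\,\Id\}$. For a prior $\pi$ the normalized Bayes error matrix is
\[
B_t(V,\pi)=\int\Sigma_t(\theta;V,\pi)\,d\pi(\theta),\qquad 0\le B_t(V,\pi)\le V^{-1}.
\]

Fix $\theta$ and let $\mu_t$ be the image of $\mu$ under $u\mapsto\sqrt t(u-\theta)$. Then
\begin{equation}\label{local}
\sqrt t\,\big(\delta(\theta+y/\sqrt t;tV,\mu)-\theta\big)=\delta(y;V,\mu_t).
\end{equation}
The mass of $\mu$ near $\theta$ is described by the nonnegative, nondecreasing function $F$ and its increments,
\begin{equation}\label{F}
F(t)=F_\theta(t)=-\log\int e^{-t|u-\theta|^2}d\mu(u),\qquad
\Delta_\lambda(t)=F(\lambda t)-F\Big(\frac t{4\lambda}\Big).
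\end{equation}

The vector $\delta(y;V,\mu_t)$ is the mean of the posterior distribution $Q$, whose $\mu_t$-density is proportional to $\exp\{h^TVy-\frac12|h|_V^2\}$. For $V\in{\cal V}_\lambda$ we have
\[
-\lambda|h|^2-\tfrac12\lambda|y|^2\le h^TVy-\tfrac12|h|_V^2\le-\frac{3|h|^2}{8\lambda}+2\lambda^3|y|^2 ,
\]
and consequently
\[
\int e^{|h|^2/(8\lambda)}\,dQ(h)\le\exp\{\Delta_\lambda(t)+3\lambda^3|y|^2\}.
\]
Jensen's inequality turns this into a bound on the second moment of $Q$. The partial derivatives of $\delta(y;V,\mu_t)$ in $(y,V)$ are covariances under $Q$ of polynomials in $h$, so they are controlled as well. This gives the following lemma.

\begin{lem}\label{stable}
For $V\in{\cal V}_\lambda$,
\begin{equation}\label{growth}
|\delta(y;V,\mu_t)|^2\le\int|h|^2dQ(h)\le 8\lambda\big(\Delta_\lambda(t)+3\lambda^3|y|^2\big).
\end{equation}
For every $\Gamma$, the functions $(y,V)\mapsto\delta(y;V,\mu_t)$ with $\Delta_\lambda(t)\le\Gamma$ have a common Lipschitz constant on each bounded subset of $\R^k\times{\cal V}_\lambda$.
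\end{lem}

In particular $\Sigma_t(\theta;V,\mu)$ is finite, and it is continuous in $(t,\theta,V)$. Let $D(t;\theta,V,\mu)$ be the Kullback--Leibler divergence of ${\cal N}(\theta,(tV)^{-1})$ from the mixture $\mu*{\cal N}(0,(tV)^{-1})$. Identity (\ref{immse}) below is the formula of Verd\'u (2010) for a degenerate true prior. We include the short proof.

\begin{lem}\label{identity}
For $0<t_1<t_2$, $t>0$ and $V\in{\cal V}_\lambda$,
\begin{gather}
\int_{t_1}^{t_2}\tr\big(V\Sigma_t(\theta;V,\mu)\big)\frac{dt}t=2D(t_2;\theta,V,\mu)-2D(t_1;\theta,V,\mu),\label{immse}\\
F\Big(\frac t{4\lambda}\Big)-k\le D(t;\theta,V,\mu)\le F\Big(\frac{\lambda t}2\Big).\label{DF}
\end{gather}
\end{lem}

\begin{proof}
By an affine change of variables it suffices to treat $\theta=0$, $V=\Id$ and $\lambda=1$. Put $H(t,w)=\log\int\exp\{w^Tu-\frac12t|u|^2\}d\mu(u)$. Then $D(t)=-EH(t,W_t)$ for a standard Brownian motion $W$. Differentiation gives
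\[
\nabla_wH=\delta(w/t;t\,\Id,\mu),\qquad \partial_tH+\tfrac12\tr\nabla_w^2H=-\tfrac12|\nabla_wH|^2 .
\]
By (\ref{growth}) these derivatives grow at most quadratically in $w$, locally uniformly in $t>0$. It\^o's formula now yields (\ref{immse}).

The lower bound in (\ref{DF}) follows from $W_t^Tu\le|W_t|^2/t+t|u|^2/4$. By Jensen's inequality $H(t,w)\ge-F(t/2)+w^T\delta(0;t\,\Id,\mu)$, and taking expectations gives the upper bound.
\end{proof}

The next proposition converts statements about Bayes risks into statements at almost every point. The idea is that conditioning $\mu$ on a set that is not too small hardly changes the posterior mean, at most resolutions. Let $K$ be a bounded Borel set. A \emph{large family} in $K$ consists of Borel sets $A_j\subset K$ with $\mu(A_j)\ge j^{-2}$, indexed by an infinite set of positive integers. We write $\pi_j=\mu(\cdot\,|A_j)$ and take limits along this index set.

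\begin{prop}\label{localization}
{\rm(i)} For every $V$ and every large family,
\[
\Av_{e^j}\Big[\int\Sigma_t(\theta;V,\mu)\,d\pi_j(\theta)-B_t(V,\pi_j)\Big]\to0 .
\]
{\rm(ii)} Let $h(t,\theta)$ be a Borel function that is bounded on each set $[1,b]\times K$, and is bounded either above or below on $[1,\infty)\times K$. If $\limsup_j\int\Av_{e^j}h(\cdot,\theta)\,d\pi_j(\theta)\le c$ for every large family in $K$, then $\uAv h(\cdot,\theta)\le c$ for $\mu$-almost all $\theta\in K$.
\end{prop}

\begin{proof}
(i) Let $\theta$ have distribution $\pi_j$ and put $U_t=\sqrt t\,(\delta(Y_t;tV,\mu)-\delta(Y_t;tV,\pi_j))$. By the orthogonality property of conditional expectations, the matrix in square brackets equals $EU_tU_t^T\ge0$. The difference
\[
\int\big[D(t;\theta,V,\mu)-D(t;\theta,V,\pi_j)\big]\,d\pi_j(\theta)
\]
is the divergence of $\pi_j*{\cal N}(0,(tV)^{-1})$ from $\mu*{\cal N}(0,(tV)^{-1})$. Since $\pi_j\le j^2\mu$, it lies between $0$ and $2\log j$. Applying (\ref{immse}) to $\mu$ and to $\pi_j$ we obtain
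\begin{equation}\label{mismatch}
\Av_{e^j}E|U_t|_V^2\le\frac{4\log j}j\to0 .
\end{equation}

(ii) For $\varepsilon>0$ let $A_j=\{\theta\in K:\Av_{e^j}h(\cdot,\theta)>c+\varepsilon\}$. The hypothesis forces $\mu(A_j)<j^{-2}$ for all but finitely many $j$. By the Borel--Cantelli lemma $\limsup_j\Av_{e^j}h\le c$ almost everywhere on $K$. For $e^j\le b\le e^{j+1}$ the integral $\int_1^bh\,dt/t$ exceeds the integral up to $e^j$ by at most a constant if $h$ is bounded above, and the integral up to $e^{j+1}$ by at most a constant if $h$ is bounded below. The result follows.
\end{proof}

We call $\theta$ \emph{typical} for $\mu$ if
\begin{equation}\label{typical}
\lim_{\Gamma\to\infty}\uAv\,(\Delta_\lambda-\Gamma)_+=0\qquad\text{for every }\lambda\ge1 .
\end{equation}
For $\Gamma\ge1$ we have $(1+\Delta)1\{\Delta>\Gamma\}\le4(\Delta-\Gamma/2)_+$. Hence a typical point also satisfies
\begin{equation}\label{typical2}
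\lim_{\Gamma\to\infty}\uAv\big[(1+\Delta_\lambda)1\{\Delta_\lambda>\Gamma\}\big]=0 .
\end{equation}

\begin{prop}\label{aetypical}
$\mu$-almost every $\theta$ is typical. At a typical $\theta$ and for every $V$,
\begin{equation}\label{continuity}
\lim_{V'\to V}\uAv\,\|\Sigma_t(\theta;V',\mu)-\Sigma_t(\theta;V,\mu)\|=0 .
\end{equation}
\end{prop}

\begin{proof}
Take $V=\Id$ and a large family in a ball $K$. Write $\rho=\tr\Sigma_t(\theta;\Id,\mu)$ and $\rho_j=\tr\Sigma_t(\theta;\Id,\pi_j)$. Under the prior $\pi_j$ the normalized error of the Bayes estimator is $Z-E(Z|Y_t)$. Therefore $\int\rho_j^2\,d\pi_j\le C=16E|Z|^4$. From $\rho\le2\rho_j+2E(|U_t|^2\,|\,\theta)$ and $(2x-\Gamma)_+\le x^2/\Gamma$ we get
\[
\int(\rho-\Gamma)_+\,d\pi_j\le C/\Gamma+2E|U_t|^2 .
\]
By (\ref{mismatch}) and Proposition \ref{localization}(ii), almost every $\theta$ satisfies $\uAv(\rho-\Gamma)_+\le C/\Gamma$ for all positive integers $\Gamma$. Lemma \ref{identity} with $V=\Id$ gives
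\[
\Delta_\lambda(t)\le k+\frac12\int_{t/(2\lambda)}^{4\lambda t}\rho(s)\,\frac{ds}s .
\]
With $l=\frac12\log(8\lambda^2)$, Fubini's theorem yields $\uAv(\Delta_\lambda-k-l\Gamma)_+\le lC/\Gamma$. This proves (\ref{typical}).

For (\ref{continuity}) choose $\lambda$ with $V$ interior to ${\cal V}_\lambda$. By (\ref{local}), $\Sigma_t(\theta;V,\mu)$ is the second moment matrix of $\delta(V^{-1/2}Z;V,\mu_t)$. Lemma \ref{stable} and dominated convergence show that it is continuous in $V$, uniformly over all $t$ with $\Delta_\lambda(t)\le\Gamma$. By (\ref{growth}) its norm is at most a multiple of $1+\Delta_\lambda(t)$, so (\ref{typical2}) takes care of the other values of $t$.
\end{proof}

\section{Information Bound and Main Result}\label{IB}

We use the notion of a regular parametric model from Bickel, Klaassen, Ritov and Wellner (1993), henceforth BKRW. It means that the root density is continuously Fr\'echet differentiable in $L_2$ and that the Fisher information is nonsingular. By a \emph{submodel through $(\theta,G)$} we mean a regular parametric model
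\begin{equation}\label{submodel}
\{P_{\vartheta,G_\xi}\,:\,\vartheta\in U,\ \xi\in\Xi\}\subset{\cal P},
\end{equation}
where $U$ is an open neighborhood of $\theta$, $\Xi$ is an open neighborhood of $0$ in some $\R^p$ with $p\ge0$, and $G_0=G$. We partition its Fisher information at $(\vartheta,0)$ into blocks $J_{il}(\vartheta)$. Its efficient information for $\vartheta$ is the continuous function $J=J_{11}-J_{12}J_{22}^{-1}J_{21}$. The following conditions are assumed at every $(\theta,G)$. They express that $\hat\theta_n$ is efficient within $\cal P$, and they do not involve the constraint.

\medskip\noindent
{\bf Condition A.} The matrix $I=I(\theta,G)$ is positive definite, and for every $\eta>0$ there is a submodel through $(\theta,G)$ with $J(\theta)\le(1+\eta)I$.

\medskip\noindent
{\bf Condition B.} For every submodel through $(\theta,G)$ and every $\xi\in\R^p$, the sequence $\sqrt n(\hat\theta_n-\theta)$ converges in distribution to ${\cal N}(0,I^{-1})$ under $P_{\theta,G_{\xi/\sqrt n}}$. The symmetric positive definite matrices $\hat I_n$ converge to $I$ in $P_{\theta,G}$-probability.

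\medskip
An estimator $T_n$ of $a^T\theta$ will be called \emph{nuisance regular} at $(\theta,G)$ if
\begin{equation}\label{regular}
\uAv\,\Big|E_{\theta,G_{\xi/\sqrt n}}\,\varphi\big(\sqrt n(T_n-a^T\theta)\big)-E_{\theta,G}\,\varphi\big(\sqrt n(T_n-a^T\theta)\big)\Big|=0
\end{equation}
holds for every submodel through $(\theta,G)$, every $\xi$, and every bounded Lipschitz function $\varphi$. Here and below we ignore the finitely many $n$ for which an expression is undefined. Every estimator that is regular in the usual sense is nuisance regular. However, (\ref{regular}) requires no limit distribution and no regularity in $\theta$, and it is vacuous if there is no nuisance parameter. We measure performance by the truncated mean squared error
\begin{equation}\label{risk}
R_n^M(T)=E_{\theta,G}\min\{M,\ n(T_n-a^T\theta)^2\}.
\end{equation}

Within a submodel (\ref{submodel}) we also need the locally maximal risk
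\[
R_n^{M,c}(\theta)=\sup_{|\xi|\le c}E_{\theta,G_{\xi/\sqrt n}}\min\{M,\ n(T_n-a^T\theta)^2\},
\]
which is lower semicontinuous in $\theta$. The following lemma is proved in Appendix \ref{AP}. Its point is the uniformity over all priors.

\begin{lem}\label{transfer}
Consider a submodel (\ref{submodel}) and a compact set $K\subset U$ on which $J\le V$. For $a\in\R^k$ and $\varepsilon>0$ there exist $M$, $c$ and $t_0$ such that
\begin{equation}\label{bayesbound}
\int R_n^{M,c}(\theta)\,d\pi(\theta)\ge a^TB_t(V,\pi)a-\varepsilon
\end{equation}
holds for all $t\ge t_0$, all probability measures $\pi$ on $K$, and all estimators $T_n$.
\end{lem}

Fix $G$, $a$ and the sequence $T_n$. Call $(K,V)$ a \emph{chart} if $K$ is a closed ball with rational center and radius, $V$ has rational entries, and some submodel (\ref{submodel}) with $G_0=G$ satisfies $K\subset U$ and $J\le V$ on $K$. There are countably many charts, and we select one submodel for each. By Condition A and the continuity of $J$, every $\theta$ belongs to charts with $V$ arbitrarily close to $I(\theta,G)$.

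Given a chart and a rational $\varepsilon>0$, take $M$ and $c$ from Lemma \ref{transfer} and put
\[
h(t,\theta)=a^T\Sigma_t(\theta;V,\mu)a-R_n^{M,c}(\theta)\ \ge\ -M .
\]
For every large family in $K$, Proposition \ref{localization}(i) and Lemma \ref{transfer} give
\[
\int\Av_{e^j}h\,d\pi_j=\Av_{e^j}\Big[a^TB_t(V,\pi_j)a-\int R_n^{M,c}\,d\pi_j\Big]+o(1)\le\varepsilon+o(1).
\]
By Proposition \ref{localization}(ii) we conclude that $\uAv h(\cdot,\theta)\le\varepsilon$ for $\mu$-almost all $\theta\in K$. We discard the null sets for all charts and all rational $\varepsilon$.

Let $T_n$ be nuisance regular at one of the remaining points $(\theta,G)$. The Hellinger distance between the laws of the sample under $G_{\xi/\sqrt n}$ and $G_{\xi'/\sqrt n}$ is $O(|\xi-\xi'|)$, uniformly in large $n$ and in $|\xi|,|\xi'|\le c$. Up to an arbitrarily small error, the supremum in $R_n^{M,c}$ is therefore a maximum over a fixed finite set. Thus (\ref{regular}) implies $\uAv|R_n^{M,c}(\theta)-R_n^M(T)|=0$, and we get
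\[
\lim_{M\to\infty}\lAv\big[R_n^M(T)-a^T\Sigma_t(\theta;V,\mu)a\big]\ge0
\]
for every chart containing $\theta$. If $\theta$ is typical, (\ref{continuity}) allows us to let $V$ tend to $I(\theta,G)$. This proves the first half of our main result. The second half will be proved in the next section.

\begin{thm}\label{main}
Let Conditions A and B hold and let $\mu$ be any Borel probability measure on $\Theta$. Fix $G\in{\cal G}$ and $a\in\R^k$, and write $I=I(\theta,G)$.

{\rm(i)} Let $T_n$ be any sequence of estimators of $a^T\theta$. For $\mu$-almost every $\theta$ such that $T_n$ is nuisance regular at $(\theta,G)$,
\begin{equation}\label{lower}
\lim_{M\to\infty}\lAv\big[R_n^M(T)-a^T\Sigma_t(\theta;I,\mu)a\big]\ge0 .
\end{equation}

{\rm(ii)} For all $\theta$ outside a $\mu$-null set that depends on $\mu$ only, the estimator $a^T\tilde\theta_n$ from (\ref{delta}) is nuisance regular at $(\theta,G)$ and
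\begin{equation}\label{attain}
\lim_{M\to\infty}\uAv\,\big|R_n^M(a^T\tilde\theta)-a^T\Sigma_t(\theta;I,\mu)a\big|=0 .
\end{equation}
\end{thm}

If $\sqrt n(T_n-a^T\theta)$ has a limit distribution, (\ref{lower}) says that its second moment is at least $\uAv a^T\Sigma_ta$. Note also that different positive densities on $N$ lead to equivalent measures $\mu$. Applying part (i) for each of two such measures to the estimator based on the other shows that their bounds agree in logarithmic mean, at almost every $\nu$. In this sense the bound depends on $f$ and $I$ only.

\begin{rem}
None of the three qualifications in part (i) can simply be dropped, not even for $f(\nu)=\nu$ on $(0,1)$. An exceptional set is needed because constant estimators are nuisance regular. Some form of nuisance regularity is needed because otherwise $T_n$ could be tailored to one value of $G$. Finally, $\lAv$ cannot be replaced by the ordinary lower limit. Indeed, the fractional part of $\log n$ is a nuisance regular estimator, and it comes within $1/n$ of every $\theta\in(0,1)$ infinitely often.
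\end{rem}

\section{Efficient Estimator of the Constrained Parameter}\label{EE}

Condition B provides weak convergence only, without a rate, while the function into which $\hat\theta_n$ and $\hat I_n$ are substituted changes with $n$. At a typical point this function is stable for most sample sizes, and that suffices.

\begin{thm}\label{estimator}
Let Conditions A and B hold and let $\theta\in\Theta$ be typical for $\mu$. For every $G$, every submodel through $(\theta,G)$, every $\xi$ and every bounded Lipschitz function $\varphi$ on $\R^k$,
\begin{equation}\label{merge}
\uAv\,\Big|E_{\theta,G_{\xi/\sqrt n}}\,\varphi\big(\sqrt n(\tilde\theta_n-\theta)\big)-E\,\varphi\big(\delta(I^{-1/2}Z;I,\mu_t)\big)\Big|=0 .
\end{equation}
For every $a$, the estimator $a^T\tilde\theta_n$ is nuisance regular at $(\theta,G)$ and satisfies (\ref{attain}).
\end{thm}

\begin{proof}
Choose $\lambda$ with $I$ interior to ${\cal V}_\lambda$. By (\ref{local}),
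\begin{equation}\label{representation}
\sqrt n(\tilde\theta_n-\theta)=\sqrt{n/t}\;\delta(y_t;V_t,\mu_t),\qquad y_t=\sqrt t(\hat\theta_n-\theta),\quad V_t=(n/t)\hat I_n .
\end{equation}
Condition B and contiguity show that $(y_t,V_t)$ converges in distribution to $(I^{-1/2}Z,I)$ under $P_{\theta,G_{\xi/\sqrt n}}$. Weak convergence is uniform over uniformly bounded equicontinuous classes of functions (Ranga Rao, 1962). By Lemma \ref{stable} the difference in (\ref{merge}) therefore tends to $0$ as $t\to\infty$ within $\{t:\Delta_\lambda(t)\le\Gamma\}$. The other values of $t$ contribute at most $2\sup|\varphi|\,\uAv1\{\Delta_\lambda>\Gamma\}$, which vanishes as $\Gamma\to\infty$ by (\ref{typical2}). This proves (\ref{merge}).

The second expectation in (\ref{merge}) does not depend on $\xi$, so $a^T\tilde\theta_n$ is nuisance regular. To obtain (\ref{attain}) we take $\xi=0$ and $\varphi(x)=\min\{M,(a^Tx)^2\}$. By (\ref{growth}) there is a constant $C$ such that the second expectation differs from $a^T\Sigma_t(\theta;I,\mu)a$ by at most
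\[
E\big(C\Delta_\lambda(t)+C|Z|^2-M\big)_+\le\big(C\Delta_\lambda(t)-M/2\big)_++E\big(C|Z|^2-M/2\big)_+ .
\]
By (\ref{typical}) the upper mean of the right hand side tends to $0$ as $M\to\infty$.
\end{proof}

In view of Proposition \ref{aetypical}, the proof of Theorem \ref{main} is now complete.

\begin{rem}
The efficient estimator is essentially unique. Suppose that at $\mu$-almost every $\theta$ the pair $(T_n,a^T\tilde\theta_n)$ satisfies the bivariate version of (\ref{regular}), and that $\uAv[R_n^M(T)-a^T\Sigma_ta]\le0$ for all $M$. The average of the two estimators is then nuisance regular, so it obeys (\ref{lower}). The elementary inequality
\[
\min\big\{M,\tfrac14(x+y)^2\big\}+\tfrac14\min\{1,(x-y)^2\}\le\tfrac12\min\{2M+1,x^2\}+\tfrac12\min\{2M+1,y^2\}
\]
now gives $\uAv E_{\theta,G}\min\{1,n(T_n-a^T\tilde\theta_n)^2\}=0$ for $\mu$-almost all $\theta$.
\end{rem}

For smooth constraints no averaging is needed, and we recover the bound and the asymptotic expansion of Klaassen and Susyanto (2015) at almost every point.

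\begin{prop}\label{smooth}
Let Conditions A and B hold, let $f$ be continuously differentiable with Jacobian of rank $d$, and let $\mu$ be as in Section \ref{I}. For almost every $\nu$, with $\theta=f(\nu)$, and for every $G$, we have $\Sigma_t(\theta;I,\mu)\to\Lambda(\dot f(\nu),I)$ and
\[
\sqrt n(\tilde\theta_n-\theta)=\Lambda(\dot f(\nu),I)\,I\,\sqrt n(\hat\theta_n-\theta)+o_P(1).
\]
\end{prop}

\begin{proof}
Cover $N$ by countably many open balls $N'$ on which $f$ is bi-Lipschitz. Let $\mu'\le\mu$ be the image of the part of the distribution of $\nu$ on $N'$. By the Lebesgue--Besicovitch differentiation theorem, for almost every $\nu\in N'$ there is a $c\in[1,\infty)$ such that $|\mu-c\mu'|$ gives mass $o(r^d)$ to the ball of radius $r$ around $f(\nu)$. Hence $t^{d/2}\mu_t$ converges vaguely to a positive multiple of Lebesgue measure on the range of $\dot f(\nu)$. Moreover, it gives mass $O(R^d)$ to $\{|h|\le R\}$, uniformly in $t$.

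It follows that $\Delta_\lambda(t)$ stays bounded, and that $\delta(y;V,\mu_t)$ converges to the $V$-orthogonal projection $\Lambda(\dot f(\nu),V)Vy$ of $y$ on this range. By Lemma \ref{stable} the convergence is locally uniform and dominated. Both claims now follow from (\ref{local}) and (\ref{representation}).
\end{proof}

\section{The Chain Rule for Nondifferentiable Constraints}\label{CR}

For a linear constraint, $\tr(V\Lambda(L,V))$ is the dimension of the constraint set. We first show that this remains true in general, which is a pointwise and multivariate counterpart of the relation found by Wu and Verd\'u (2011). The lower and upper local dimensions of $\mu$ at $\theta$ are the lower and upper limits of $\log\mu\{u:|u-\theta|\le r\}/\log r$ as $r\downarrow0$. For $0<\varepsilon<\frac12$,
\[
e^{-1}\mu\{u:|u-\theta|\le t^{-1/2}\}\le e^{-F(t)}\le\mu\{u:|u-\theta|\le t^{-1/2+\varepsilon}\}+\exp\{-t^{2\varepsilon}\}.
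\]
So the local dimensions are also the lower and upper limits of $2F(t)/\log t$ as $t\to\infty$. Together with Lemma \ref{identity} this gives the first statement below. The second one follows from $B_t(V,\pi)\le V^{-1}$, by Proposition \ref{localization} applied to $a^T\Sigma_ta$ for rational $a$ and $V$, and then (\ref{continuity}).

\begin{prop}\label{trace}
For every $V$ and every $\theta$ in the support of $\mu$, the lower and upper logarithmic means of $\tr(V\Sigma_t(\theta;V,\mu))$ equal the lower and upper local dimensions of $\mu$ at $\theta$. For $\mu$-almost all $\theta$ and all $V$, every limit point of $\Av_b\Sigma_t(\theta;V,\mu)$ as $b\to\infty$ lies between $0$ and $V^{-1}$.
\end{prop}

Thus the mean bound is $V^{-1}$ if $\mu$ has local dimension $k$ almost everywhere. For smaller dimensions the trace does not tell how the gain is divided among the components of $\theta$. The next theorem does. Let $e_1,\dots,e_k$ be the unit vectors and $L_m=(e_1,\dots,e_m)$.

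\begin{thm}\label{chain}
Let $N\subset\R^d$ be bounded, let $0<\alpha_1\le\dots\le\alpha_k\le1$, and let the component $f_i$ of $f$ be H\"older continuous on $N$ of every order less than $\alpha_i$. Suppose that
\begin{equation}\label{budget}
\alpha_1+\dots+\alpha_m+\gamma\alpha_{m+1}=d,\qquad 1\le m<k,\quad0<\gamma\le1,
\end{equation}
and that $\alpha_i\ne\alpha_{m+1}$ for $i\ne m+1$. Suppose also that the lower local dimension of the image measure $\mu$ is at least $m+\gamma$ at $\mu$-almost every point. Then for $\mu$-almost all $\theta$ and all $V$,
\begin{equation}\label{chainrule}
\lim_{b\to\infty}\Av_b\Sigma_t(\theta;V,\mu)=(1-\gamma)\,\Lambda(L_m,V)+\gamma\,\Lambda(L_{m+1},V).
\end{equation}
\end{thm}

\begin{proof}
By Egorov's theorem it suffices to consider $\theta$ in a bounded Borel set $K$ on which
\begin{equation}\label{egorov}
2F_\theta(t)\ge(m+\gamma-o(1))\log t
\end{equation}
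holds uniformly as $t\to\infty$. We shall prove that $\Av_{e^j}B_t(V,\pi_j)$ converges to the right hand side of (\ref{chainrule}) for every large family in $K$. Proposition \ref{localization}, applied to $\pm a^T\Sigma_ta$, then gives (\ref{chainrule}) almost everywhere for rational $V$, and (\ref{continuity}) extends it to all $V$.

\emph{Step 1: unequal precisions.} Let $\theta$ have distribution $\pi_j$. For $x\in\R^k$ let $\Psi(x)$ be twice the mutual information between $\theta$ and the vector $Y$ with components $Y_i=\theta_i+e^{-x_i/2}Z_i$. Apply the chain rule for mutual information, and then the scalar case of (\ref{immse}) integrated over the conditional law of $\theta_i$ given the other components of $Y$. This gives
\begin{equation}\label{beta}
\beta_i(x):=\frac{\partial\Psi}{\partial x_i}(x)=e^{x_i}\,E\operatorname{Var}(\theta_i\,|\,Y)\in[0,1].
\end{equation}
More precise observation of another component cannot increase the expected conditional variance. Hence $\beta_i$ is nonincreasing in $x_l$ for $l\ne i$. With $\one=(1,\dots,1)^T$, the number $\beta_i(s\one)$ is the $i$th diagonal element of $B_{e^s}(\Id,\pi_j)$.

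\emph{Step 2: two information inequalities.} All terms $o(j)$ below are uniform in $0\le s\le j$. We have $\Psi(s\one)=2\int D(e^s;\theta,\Id,\pi_j)\,d\pi_j(\theta)$. So (\ref{DF}), the inequality $\pi_j\le j^2\mu$, and (\ref{egorov}) yield
\begin{equation}\label{psilower}
\Psi(s\one)\ge2\inf_{\theta\in K}F_\theta(e^s/4)-4\log j-2k\ge(m+\gamma)s-o(j).
\end{equation}
Put $\omega_i=\alpha_i/\alpha_{m+1}$, so that $\omega_i<1$ for $i\le m$ and $\omega_i>1$ for $i\ge m+2$. Given $\varepsilon>0$, cover $N$ by $O(r^{-d})$ cubes of side $r=\exp\{-(1+\varepsilon)s/(2\alpha_{m+1})\}$. On each of them $f_i$ varies by $O(r^{\alpha_i/(1+\varepsilon)})=O(e^{-s\omega_i/2})$. Thus $\pi_j$ is carried by $O(r^{-d})$ boxes with these side lengths. Given the first box containing $\theta$, the mutual information at $x=s\omega$ is bounded by a constant. Therefore $\Psi(s\omega)\le(1+\varepsilon)sd/\alpha_{m+1}+O(1)$. Since $\varepsilon$ is arbitrary, (\ref{budget}) gives
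\begin{equation}\label{psiupper}
\Psi(s\omega)\le(m+\gamma)s-\sum_{i\le m}(1-\omega_i)s+o(j).
\end{equation}

Let $\omega^+$ and $\omega^-$ be the componentwise maximum and minimum of $\omega$ and $\one$. By (\ref{beta}),
\[
\Psi(s\omega^-)\le\Psi(s\omega),\qquad\Psi(s\one)\le\Psi(s\omega^+)\le\Psi(s\omega)+\sum_{i\le m}(1-\omega_i)s .
\]
Combining this with (\ref{psilower}) and (\ref{psiupper}) we obtain
\begin{gather}
\Psi(s\one)=(m+\gamma)s+o(j),\qquad\Psi(s\omega^+)-\Psi(s\one)=o(j),\label{tight1}\\
\Psi(s\one)-\Psi(s\omega^-)\ge\sum_{i\le m}(1-\omega_i)s-o(j).\label{tight2}
\end{gather}

\emph{Step 3: return to equal precisions.} For $i\ge m+2$, the monotonicity of $\beta_i$ and (\ref{tight1}) give
\[
\int_s^{\omega_is}\beta_i(\sigma\one)\,d\sigma\le\int_s^{\omega_is}\beta_i\big(s\one+(\sigma-s)e_i\big)\,d\sigma\le\Psi(s\omega^+)-\Psi(s\one)=o(j).
\]
For $i\le m$, the same monotonicity together with (\ref{beta}) and (\ref{tight2}) gives
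\begin{align*}
\int_{\omega_is}^s\beta_i(\sigma\one)\,d\sigma&\ge\Psi(s\one)-\Psi\big(s\one-(1-\omega_i)se_i\big)\\
&\ge\Psi(s\one)-\Psi(s\omega^-)-\sum_{l\le m,\,l\ne i}(1-\omega_l)s\ \ge\ (1-\omega_i)s-o(j).
\end{align*}
As $\omega_i\neq1$, the interval $[\varepsilon j,j]$ is covered by a number of such intervals that does not depend on $j$. Since $0\le\beta_i\le1$, we conclude that
\begin{equation}\label{diagonal}
\Av_{e^j}\,e_i^TB_t(\Id,\pi_j)e_i\to1\quad(i\le m),\qquad
\Av_{e^j}\,e_i^TB_t(\Id,\pi_j)e_i\to0\quad(i\ge m+2).
\end{equation}

\emph{Step 4: general $V$.} Let $V\in{\cal V}_\lambda$. The Bayes error matrix $B_t(V,\pi_j)/t$ increases when independent noise is added to the observation. By the identity of Brown (1971), $t(V-VB_t(V,\pi_j)V)$ is the Fisher information matrix for location of $\pi_j*{\cal N}(0,(tV)^{-1})$, and this matrix decreases when noise is added. Consequently
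\begin{equation}\label{compare}
B_t(V,\pi_j)\le\lambda B_{t/\lambda}(\Id,\pi_j),\qquad0\le V-VB_t(V,\pi_j)V\le\lambda\big(\Id-B_{\lambda t}(\Id,\pi_j)\big).
\end{equation}
Let $S$ be a limit point of the bounded sequence $\Av_{e^j}B_t(V,\pi_j)$. A positive semidefinite matrix with a zero diagonal element has a corresponding zero column. So (\ref{diagonal}) and (\ref{compare}) imply
\[
SVe_i=e_i\quad(i\le m),\qquad Se_i=0\quad(i\ge m+2).
\]
Twice the mutual information at precision $tV$ lies between $\Psi(\log(t/\lambda)\one)$ and $\Psi(\log(\lambda t)\one)$. Hence (\ref{immse}), (\ref{beta}) and (\ref{tight1}) give $\tr(SV)=m+\gamma$.

The map $SV$ is self-adjoint for the inner product $x^TVy$. Its range lies in the span of $e_1,\dots,e_{m+1}$, and it is the identity on the span of $e_1,\dots,e_m$. Writing $\Pi_l=\Lambda(L_l,V)V$ for the $V$-orthogonal projection on the span of $e_1,\dots,e_l$, we thus have $SV=\Pi_m+c\,(\Pi_{m+1}-\Pi_m)$ for some number $c$. The trace shows that $c=\gamma$. So $S$ equals the right hand side of (\ref{chainrule}).
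\end{proof}

Under the conditions of both theorems, we may substitute $V=I(\theta,G)$. Then, at almost every $\nu$, the fixed matrix (\ref{formula}) can replace $\Sigma_t$ in (\ref{lower}), and the logarithmic mean of the risk of $\tilde\theta_n$ attains it.

\section{Examples}\label{E}

We illustrate the results with three examples. In each of them ``the bound'' is the limit of $\Av_b\Sigma_t(f(\nu);I,\mu)$ at almost every $\nu$. By Theorem \ref{main} it is attained by (\ref{delta}), whose computation requires an integration over $N$.

\begin{exam}\textbf{A parameter in the Cantor set}

For $k=1$, Proposition \ref{trace} shows that the bound is $I^{-1}$ times the local dimension, whenever the latter exists. If $f$ is the quantile function of the Cantor distribution, the bound is therefore $(\log2/\log3)I^{-1}$. Here $f'=0$ almost everywhere, so the derivative is no guide even though it exists. Wu and Verd\'u (2011) showed that the normalized Bayes risk oscillates in this case.
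\end{exam}

\begin{exam}\label{generic}\textbf{Generic H\"older constraints and Gaussian copulas}

The dimension condition of Theorem \ref{chain} holds for almost every random perturbation of a given constraint. Let $f^0$ satisfy the other conditions of the theorem, with $\alpha_k<1$. Put $f_i=f_i^0+\epsilon W_i$, where $\epsilon>0$ and the $W_i$ are independent fractional Brownian fields with indices $\alpha_i$. The realization of $f$ is regarded as fixed and known, and it satisfies the H\"older conditions almost surely.

Let $\nu$ be uniform on $N$. The normal density is bounded, so
\begin{equation}\label{smallball}
\Pr\big(|f_i(\nu)-f_i(\nu')|\le r\big)\le\min\{1,\,Cr|\nu-\nu'|^{-\alpha_i}\}.
\end{equation}
For $0<\gamma'<\gamma$ this gives
\[
E\int\mu\{u:|u-\theta|\le r\}\,d\mu(\theta)\le C'r^{m+\gamma'}\int_N\int_N|\nu-\nu'|^{-(\alpha_1+\dots+\alpha_m+\gamma'\alpha_{m+1})}\,d\nu\,d\nu' ,
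\]
and the double integral is finite by (\ref{budget}). Markov's inequality and the Borel--Cantelli lemma along $r=2^{-l}$ show that, almost surely, the lower local dimension is at least $m+\gamma$ at $\mu$-almost every point. This is the standard energy argument; cf.\ Xiao (1995). Hence (\ref{formula}) is the bound for almost every realization with $f(N)\subset\Theta$.

As an application, consider the trivariate Gaussian copula model with unknown continuous marginals $F_i$, where $\theta$ consists of the three correlation coefficients. The normal scores rank correlations are efficient, and the marginals $\Phi(e^{-\xi_i}\Phi^{-1}(F_i))$ define a least favorable submodel; see Klaassen and Wellner (1997), Hoff, Niu and Wellner (2014), and Example 5.2 of Klaassen and Susyanto (2015). So Conditions A and B hold. Let $\theta$ lie on a curve as above with exponents $(\frac13,\frac12,\frac23)$. Then $m=2$ and $\gamma=\frac14$, and the bound for the third correlation drops from $(1-\theta_3^2)^2$ to $\frac14(1-\theta_3^2)^2$.
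\end{exam}

\begin{exam}\textbf{A rough link between two parameters}

Let $k=2$, $N=(0,1)$ and $f(\nu)=(g(\nu),\nu)^T$, so that $\nu$ itself is a component of $\theta$. Let $0<\alpha<1$, and let $g$ be either a path of fractional Brownian motion with index $\alpha$, or the Weierstrass function
\[
g(\nu)=\sum_{l\ge0}q^{-l\alpha}\cos(2\pi q^l\nu),\qquad q\in\{2,3,\dots\}.
\]
Then $(\alpha_1,\alpha_2)=(\alpha,1)$, $m=1$ and $\gamma=1-\alpha$. In the first case the dimension condition holds almost surely by the argument of Example \ref{generic}, because (\ref{smallball}) is also valid for $f_2(\nu)=\nu$. In the second case the lift of Lebesgue measure to the graph has local dimension $2-\alpha$ almost everywhere, by Shen (2018); see also Ren and Shen (2021). By Theorem \ref{chain} the bound for $\nu$ is
\begin{equation}\label{graph}
(1-\alpha)\,(I^{-1})_{22}.
\end{equation}
In every model satisfying Conditions A and B, the constraint thus removes exactly the fraction $\alpha$ of the unconstrained variance. For Brownian motion it removes one half.

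For instance, let the observations be normal with mean $\nu$ and standard deviation $\sigma=e^{g(\nu)}$. This is a rough analogue of the model with known coefficient of variation in Example 5.1 of Klaassen and Susyanto (2015), and (\ref{graph}) equals $(1-\alpha)\sigma^2$. Smoothing the constraint would give a wrong answer. If the fractional Brownian path is replaced by its polygonal interpolation with mesh $\epsilon$, the slopes are of order $\epsilon^{\alpha-1}$, and the classical bound $(\dot f^TI\dot f)^{-1}$ for $\nu$ tends to $0$ in probability as $\epsilon\downarrow0$.
\end{exam}

\appendix
\section{Additional Proofs}\label{AP}

This appendix contains the proof of Lemma \ref{transfer}. After a linear reparametrization and a rescaling we may assume $V=\Id$ and $|a|=1$. We use Proposition 2.1.2 of BKRW, according to which a regular parametric model is locally asymptotically normal, uniformly over base points in compact sets and over bounded local parameters.

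\medskip\noindent
\emph{Priors with small support.} Fix $L>0$ and put $M=4L^2$ and $c=L\max_K\|J_{22}^{-1}J_{21}\|$. We claim that, for every $\varepsilon>0$, inequality (\ref{bayesbound}) holds for all sufficiently large $t$, all estimators, and all $\pi$ carried by a subset of $K$ of diameter at most $L/\sqrt t$.

Suppose that it fails along $t_j\to\infty$, for priors $\pi_j$ and estimators $T^{(j)}$. Choose $\theta_j$ in the support of $\pi_j$. Passing to a subsequence we may assume $\theta_j\to\theta_*\in K$. Put $A=J_{22}^{-1}(\theta_*)J_{21}(\theta_*)$. For $|h|\le L$ let $Q_{j,h}$ be the law of $n_j=\lfloor t_j\rfloor$ observations under the parameter
\[
(\vartheta,\xi)=\big(\theta_j+h/\sqrt{t_j},\ -Ah/\sqrt{t_j}\big).
\]
Let $S_j$ be the point of $[-L,L]$ nearest to $\sqrt{t_j}(T^{(j)}-a^T\theta_j)$. By the choice of $M$ and $c$,
\[
R_{n_j}^{M,c}\big(\theta_j+h/\sqrt{t_j}\big)\ge\frac{n_j}{t_j}\int(S_j-a^Th)^2\,dQ_{j,h}.
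\]
So it suffices to compare two Bayes risks for estimating $a^Th$ with actions in $[-L,L]$, under the prior for $h$ induced by $\pi_j$. The first belongs to the experiment $(Q_{j,h})$. The second belongs to the experiment $({\cal N}(h,\Id))$ and equals $a^TB_{t_j}(\Id,\pi_j)a$.

In both experiments the laws are Lipschitz in $h$ for the total variation distance, uniformly in large $j$, and the loss is bounded and Lipschitz. Moving the prior mass to a fixed finite $\eta$-net $h_1,\dots,h_r$ of the ball $\{|h|\le L\}$ therefore changes both Bayes risks by $O(\eta)$. Let $p_{j,i}$ be the resulting weights, and pass to a subsequence with $p_{j,i}\to p_i$. If $\ell_{j,i}$ is the density of the absolutely continuous part of $Q_{j,h_i}$ with respect to $Q_{j,0}$, the first Bayes risk for these weights is at least
\[
\int\min_{|z|\le L}\sum_{i=1}^rp_{j,i}\,\ell_{j,i}\,(z-a^Th_i)^2\,dQ_{j,0}.
\]
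The direction $(h,-Ah)$ has squared Fisher length $h^TJ(\theta_*)h$ at $(\theta_*,0)$. By uniform local asymptotic normality, the vector $(\ell_{j,i})_i$ thus converges in distribution to the vector of likelihood ratios in the experiment $({\cal N}(h,J^{-1}(\theta_*)))$. The integrand is a nonnegative continuous function of the weights and the likelihood ratios. Hence the lower limit of the integral is at least the Bayes risk for the weights $p_i$ in this normal experiment.

Since $J^{-1}(\theta_*)\ge\Id$, that risk is at least the Bayes risk in $({\cal N}(h,\Id))$, which is continuous in the weights. For small $\eta$ we reach a contradiction, and the claim is proved.

\medskip\noindent
\emph{Arbitrary priors.} Let $\theta$ have distribution $\pi$, and put $X=\sqrt t\,\theta$ and $Y=X+Z$. Then $v=a^TB_t(\Id,\pi)a$ is the Bayes risk for estimating $a^TX$ from $Y$. Independently of $(X,Z)$, partition $\R^k$ by a uniformly shifted grid of cubes with diameter $L$, and let $C(x)$ be the cube containing $x$. Let $\delta_C(y)$ be the Bayes estimator of $a^TX$ for the prior conditioned on $X\in C$, with $\delta_C(y)=a^Ty$ if this event has probability $0$. Put
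\[
v_L=E\big(\delta_{C(X)}(Y)-a^TX\big)^2\le1 .
\]
We apply the claim to each conditional prior and average over cubes and grids. This gives $\int R_n^{M,c}\,d\pi\ge v_L-\varepsilon/2$ for all sufficiently large $t$. It remains to choose $L$, independently of $\pi$ and $t$, such that $v\le v_L+\varepsilon/2$.

Let $\delta_C^R(y)$ be the point of $[a^Ty-R,\,a^Ty+R]$ nearest to $\delta_C(y)$. The difference $a^TY-\delta_{C(X)}(Y)$ is a conditional expectation of $a^TZ$. So Jensen's inequality gives
\[
E\big(\delta^R_{C(X)}(Y)-\delta_{C(X)}(Y)\big)^2\le\tau_R^2=E(|a^TZ|-R)_+^2 .
\]
Now $\delta^R_{C(Y)}(Y)$ is a randomized estimator based on $Y$ alone, and its error is at most $R+|Z|$. It equals $\delta^R_{C(X)}(Y)$ unless $C(Y)\ne C(X)$. Given $(X,Z)$, this event has probability at most $k|Z|/L$. Therefore
\[
v\le\big(\sqrt{v_L}+\tau_R\big)^2+\frac kL\,E\big[(R+|Z|)^2|Z|\big].
\]
Choosing first $R$ and then $L$ sufficiently large completes the proof. \hfill$\Box$

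\end{document}
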